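# How often can the step size of the Halpern subgradient extragradient method be reset?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muangchoo's explicit Halpern-type algorithm for equilibrium problems has a branch that returns the self-adaptive step size to its initial value $\zeta_0$. We show that this branch can make the iterates unbounded, and we study how sparse such resets must be. We consider solvable problems in Hilbert space that satisfy a Lipschitz-type condition with constant $L$ on the whole space and the usual convexity and semicontinuity assumptions. For pseudomonotone bifunctions, the decisive quantity is the anchor mass $-\sum\ln(1-\alpha_n)$ between consecutive resets. Its critical value is asymptotic to
$$\frac{\ln^2(\zeta_0L)}{\min\{\ln(2/\mu),\,2\ln(1/\mu)\}}\qquad(\zeta_0L\to\infty),$$
where $\mu\in(0,1)$ is the parameter of the step size rule. For monotone bifunctions, strong convergence holds as soon as the number of iterations between resets tends to infinity, whereas bounded gaps allow divergence when $\zeta_0L$ is large. No linesearch is used and no step is rejected.

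**Keywords:** Equilibrium problem, Halpern iteration, self-adaptive step size, reset, strong convergence.

**2020 MSC:** 47J25, 47H05, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] reads
$$\text{find }p\in C\text{ such that }f(p,z)\ge0\text{ for all }z\in C.\tag{EP}$$
We denote its solution set by $S$.

The extragradient method of Tran et al. [17] solves (EP) with a step size determined by the Lipschitz-type constants of $f$. Hieu et al. [8] removed the need for these constants by decreasing the step size along the run. Strong convergence can be obtained by combining the half-space step of Censor et al. [3] with Halpern's anchor [6], as in [7, 9].

Muangchoo [13] joined these ingredients. Her Algorithm 1 computes two proximal points $y_n,t_n$ from $u_n$, sets $u_{n+1}=\alpha_nu_0+(1-\alpha_n)t_n$, and updates the step size by
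$$\zeta_{n+1}=\begin{cases}\min\Big\{\zeta_n,\dfrac{\mu(\|u_n-y_n\|^2+\|t_n-y_n\|^2)}{2\Delta_n}\Big\},&\Delta_n>0,\\[1mm] \zeta_0,&\text{otherwise},\end{cases}\tag{1.1}$$
where $\Delta_n=f(u_n,t_n)-f(u_n,y_n)-f(y_n,t_n)$.

The second line of (1.1) *resets* the step size. This is probably unintended, since the proof in [13] uses convergence of $\{\zeta_n\}$ and the corollaries there have $\zeta_n$ in this place. Resetting is nevertheless attractive, because without it one steep region slows the method permanently. Its danger is that the steps after a reset may move away from $S$, while the anchor pulls back ever more weakly. This suggests the following question.

*How often may the step size be reset, with every step accepted, before strong convergence is lost?*

The closest convergence results known to us restrict the growth of the step size. Liu and Yang [10] allow summable increments, and Chu et al. [4] and Shehu [15] allow summable relative increments. Malitsky [11] allows growth by a bounded factor per iteration in a different method, and Shen and Kılınç-Karzan [16] give non-monotone rules for monotone variational inequalities. These results do not cover infinitely many returns to an arbitrary $\zeta_0$. Yang et al. [18] quantified the single initial excursion of gradient descent with an untuned decreasing step size. Here the excursions can recur forever.

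Under the hypotheses of Section 2, our contributions are as follows.

- For pseudomonotone $f$, we find the critical anchor mass between resets, with its exact leading constant as $\zeta_0L\to\infty$ (Theorems 3.5 and 3.6, Corollary 3.7).
- For monotone $f$, a fixed number of iterations between resets suffices. This number depends only on $\zeta_0L$ and $\mu$ (Theorem 3.9).
- With rule (1.1) as printed and $\zeta_0L$ large, the iterates can be unbounded for a convex function of one variable (Proposition 3.10). Corollary 4.1 repairs the rule without abandoning resets.

For the weights $\alpha_n=1/(5(n+2))$ used in [13], resetting at the times $k^2$ or $2^k$ is therefore safe for every monotone problem but not for every pseudomonotone one. Resetting at the times $k!$ is safe for both.

Section 2 fixes the hypotheses. Section 3 contains the main results, Section 4 their applications, and Section 5 two illustrations.

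## 2. Preliminaries

We assume that $S\ne\emptyset$, that $f(x,x)=0$ on $H$, and that the following conditions hold.

**(A1)** $f$ is pseudomonotone on $C$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(A2)** For some $L>0$ and all $x,y,z\in H$,
$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

**(A3)** $f(\cdot,z)$ is sequentially weakly upper semicontinuous on $C$ for each $z\in C$.

**(A4)** $f(x,\cdot)$ is convex and subdifferentiable on $H$ for each $x\in H$.

We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$. In [13], (A2) is stated only on $C$. We impose it on $H$ because $u_n$ and $t_n$ may leave $C$. All our counterexamples have $C=H$.

By Minty's lemma, $S=\{p\in C:f(z,p)\le0\ \forall z\in C\}$, and this set is closed and convex.

**Lemma 2.1** ([1, 5]). *Let $f$ be monotone, $x\in H$ and $\zeta>0$. There is a unique point $p=J_\zeta x\in C$ such that $\zeta f(p,z)\ge\langle x-p,z-p\rangle$ for all $z\in C$.*

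Fix $\mu\in(0,1)$ and weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put
$$\bar\alpha=\max_n\alpha_n,\qquad \tau_n=-\sum_{j<n}\ln(1-\alpha_j),\qquad K=\frac1{\min\{\ln(2/\mu),\,2\ln(1/\mu)\}}.$$

**Lemma 2.2.** *For $\kappa>0$, the sums $\sum_{j<n}\alpha_je^{-\kappa(\tau_n-\tau_{j+1})}$ are bounded. If $\limsup\xi_j\le0$, then*
$$\limsup_n\sum_{j<n}\alpha_je^{-\kappa(\tau_n-\tau_{j+1})}\xi_j\le0.$$

*Proof.* Since $\alpha_j\le\tau_{j+1}-\tau_j\le-\ln(1-\bar\alpha)$, comparison with an integral gives boundedness. The second claim follows because each individual weight tends to zero as $n\to\infty$. ∎

## 3. Main results

**Algorithm 1** (Halpern subgradient extragradient method with resets)

**Step 0.** Choose $u_0\in C$ and $\zeta_0>0$.

**Step 1.** Compute $y_n=\arg\min_{y\in C}\{\zeta_nf(u_n,y)+\frac12\|u_n-y\|^2\}$.

**Step 2.** Choose $v_n\in\partial_2f(u_n,y_n)$ with $u_n-\zeta_nv_n-y_n$ normal to $C$ at $y_n$, and put
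$$H_n=\{z:\langle u_n-\zeta_nv_n-y_n,z-y_n\rangle\le0\}\supset C.$$
Compute $t_n=\arg\min_{y\in H_n}\{\zeta_nf(y_n,y)+\frac12\|u_n-y\|^2\}$.

**Step 3.** Set $u_{n+1}=\alpha_nu_0+(1-\alpha_n)t_n$.

**Step 4.** Put $D_n=\|u_n-y_n\|^2+\|t_n-y_n\|^2$ and $\rho_n=\mu D_n/(2\zeta_n\Delta_n)$, with $\rho_n=\infty$ if $\Delta_n\le0$. If $n+1$ is a reset time, set $\zeta_{n+1}=\zeta_0$. Otherwise set $\zeta_{n+1}=\min\{1,\rho_n\}\zeta_n$.

The reset times $0=n_0<n_1<\cdots$ may be prescribed or chosen during the run. The $k$th *epoch* is the index set $[n_k,n_{k+1})$, and its *anchor mass* is
$$T_k=\tau_{n_{k+1}}-\tau_{n_k}.$$
If there are finitely many resets, the last epoch is infinite, and conditions on the spacing of resets as $k\to\infty$ are regarded as satisfied. We omit the stopping test $u_n=y_n$ of [13]; it is never met in our counterexamples.

Write $s=\zeta_0L$, $s_n=\zeta_nL$ and $\ell=\ln s$. Enlarging $L$ if necessary, we assume $s\ge3$.

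**Lemma 3.1.** *The following statements hold, with the index $n$ omitted from $u,y,t,\zeta,\Delta,D$.*

(i) $\|t-y\|^2\le\zeta\Delta\le s_nD/2$. *In particular, $\rho_n\ge\mu/s_n$.*

(ii) $\|t-y\|\le\max\{1,s_n\}\|u-y\|$.

(iii) *If $p\in C$ and $w\in H$ satisfy $f(z,p)\le\langle w,p-z\rangle$ for all $z\in C$, then*
$$\|t-p\|^2+\|u-y-\zeta w\|^2+\|t-y\|^2\le\|u-p-\zeta w\|^2+2\zeta\Delta,\tag{3.1}$$
$$\|y-p\|\le(1+\tfrac52s_n)\|u-p\|+\zeta\|w\|.\tag{3.2}$$

*Proof.* The definition of $H_n$ and the optimality of $t$ give, for $z\in H_n$,
$$\zeta[f(u,z)-f(u,y)]\ge\langle u-y,z-y\rangle,\tag{3.3}$$
$$\zeta[f(y,z)-f(y,t)]\ge\langle u-t,z-t\rangle.\tag{3.4}$$

(i) Add (3.3) at $z=t$ and (3.4) at $z=y$ to get the first inequality. The second is (A2).

(ii) Suppose $\|u-y\|<r<\|t-y\|$, and take $z\in[y,t]$ with $\|z-y\|=r$. By (A2) and (3.3), $\zeta f(y,z)\ge\langle u-y,z-y\rangle-s_nr^2$. Since $f(y,\cdot)$ is convex and vanishes at $y$,
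$$\zeta f(y,t)\ge\langle u-y,t-y\rangle-s_nr\|t-y\|.$$
Adding (3.4) at $z=y$ gives $\|t-y\|\le s_nr$. Now let $r\downarrow\|u-y\|$.

(iii) Adding (3.3) at $z=t$ to (3.4) gives
$$\zeta f(y,z)\ge\langle u-t,z-t\rangle+\langle u-y,t-y\rangle-\zeta\Delta\qquad(z\in C).\tag{3.5}$$
Take $z=p$, use $f(y,p)\le\langle w,p-y\rangle$, and expand the inner products. This proves (3.1).

For (3.2), suppose $\|u-p\|<r<\|y-p\|$, and take $z\in[p,y]$ with $\|z-p\|=r$. Then $\|u-z\|\le2r$, so (A2) and the assumption on $p$ give
$$f(u,z)-f(u,p)\ge-\|w\|r-\tfrac52Lr^2.$$
By convexity, $f(u,y)-f(u,p)\ge-(\|w\|+\frac52Lr)\|y-p\|$. On the other hand, (3.3) at $z=p$ gives
$$\zeta[f(u,y)-f(u,p)]\le\|u-p\|\|y-p\|-\|y-p\|^2.$$
Combine these inequalities and let $r\downarrow\|u-p\|$. ∎

**Remark 3.2.** By (i), $\Delta_n$ is never negative, and it vanishes exactly when $t_n=y_n$. Thus (1.1) is the case of Algorithm 1 that resets whenever the two proximal points coincide.

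From now on, put
$$p=P_Su_0,\qquad e_n=\|u_n-p\|,\qquad \nu=\tfrac{1+\mu}2,\qquad c=1-\tfrac\mu\nu>0.$$
Call $n$ *regular* if $\rho_n\ge\nu$, and *exceptional* otherwise. Lemma 3.1 with $w=0$ gives
$$\|t_n-p\|^2\le e_n^2-(1-\mu/\rho_n)D_n,\qquad \|t_n-p\|\le8s^2e_n.\tag{3.6}$$
Step 3 gives
$$e_{n+1}^2=(1-\alpha_n)^2\|t_n-p\|^2+2\alpha_n(1-\alpha_n)\langle u_0-p,t_n-p\rangle+\alpha_n^2e_0^2.\tag{3.7}$$

**Lemma 3.3.** *We have $\mu/L\le\zeta_n\le\zeta_0$, and each epoch contains at most $J=1+\ln(s/\mu)/\ln(1/\nu)$ exceptional indices. Moreover, there are numbers $\gamma_n\ge1$, equal to $1$ at regular indices, such that $\|t_n-p\|\le\gamma_ne_n$ and, in each epoch,*
$$\sum\ln\gamma_n\le\Lambda(s):=K\ell^2+B\ell(1+\ln\ell).$$
*The constant $B$ depends only on $\mu$.*

*Proof.* The bounds on $\zeta_n$ follow from $\rho_n\zeta_n\ge\mu/L$. Within an epoch, $s_n$ is nonincreasing, and each exceptional index other than the epoch's last index multiplies it by at most $\nu$. Since $s_n\ge\mu$, the bound $J$ follows.

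If $\rho_n\ge\mu$, take $\gamma_n=1$, as (3.6) permits. Suppose $\rho_n<\mu$. Then $x_n:=\ln s_n\in(0,\ell]$, and (3.2) gives
$$\|y_n-p\|\le\tfrac72s_ne_n,\qquad\|u_n-y_n\|\le\tfrac92s_ne_n.$$

*Case 1: $\rho_n\ge\frac\mu2(1+1/\ell)$.* Lemma 3.1(i) gives $\|t_n-y_n\|^2\le D_n/(1+1/\ell)$, hence $\|t_n-y_n\|\le\sqrt\ell\,\|u_n-y_n\|$. Take $\gamma_n=8\sqrt\ell\,s_n$ and $\delta_n=\ln(1/\mu)$.

*Case 2: $\rho_n<\frac\mu2(1+1/\ell)$.* By Lemma 3.1(ii), we may take $\gamma_n=8s_n^2$. Put $\delta_n=\ln(2/\mu)-\ln(1+1/\ell)$.

In both cases $\ln(1/\mu)\le\delta_n\le\ln(2/\mu)$ and $\rho_n\le e^{-\delta_n}$. Since $2K\ln(1/\mu)\ge1$, $K\ln(2/\mu)\ge1$ and $x_n\le\ell$, we also have
$$\ln\gamma_n\le2K\delta_nx_n+O(1+\ln\ell).$$
Within an epoch, the intervals $(x_n-\delta_n,x_n]$ are disjoint and lie in $[-\ln(2/\mu),\ell]$. There are therefore $O(\ell)$ of them, and
$$\sum\delta_nx_n\le\int_0^\ell x\,dx+O(\ell).$$
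Summation proves the claim. ∎

**Lemma 3.4.** *If $\{u_n\}$ is bounded, then for every $b>0$,*
$$\limsup_n\big[2\langle u_0-p,t_n-p\rangle-bD_n/\alpha_n\big]\le0.$$

*Proof.* By (3.6), $\{t_n\}$ is bounded. Suppose the bracket is at least some $\varepsilon>0$ along a subsequence. Then $D_n=O(\alpha_n)\to0$ along it, and we may assume that $y_n$ and $t_n$ converge weakly to some $\hat y\in C$.

By (3.5), Lemma 3.1(i) and $\zeta_n\ge\mu/L$, we have $\liminf f(y_n,z)\ge0$ for each $z\in C$. Hence $\hat y\in S$ by (A3). Thus $\langle u_0-p,\hat y-p\rangle\le0$, a contradiction. ∎

### 3.1. Pseudomonotone bifunctions

**Theorem 3.5.** *Assume (A1)–(A4). Suppose there are $T>\Lambda(s)$ and $N_0\ge0$ such that every interval $(m,n]$ contains at most $N_0+(\tau_n-\tau_m)/T$ reset times. Then $u_n\to P_Su_0$ strongly. In particular, this holds if $\liminf T_k>\Lambda(s)$.*

*Proof.* Put $\kappa=1-\Lambda(s)/T>0$. Lemma 3.3 gives
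$$\Phi(m,n):=\prod_{j=m}^{n-1}(1-\alpha_j)\gamma_j\le e^{(N_0+1)\Lambda(s)}e^{-\kappa(\tau_n-\tau_m)}.\tag{3.8}$$
Since $e_{n+1}\le(1-\alpha_n)\gamma_ne_n+\alpha_ne_0$, Lemma 2.2 shows that $\{u_n\}$ is bounded.

By (3.7), there is a bounded sequence $\xi_n\ge0$ with
$$e_{n+1}^2\le(1-\alpha_n)^2\gamma_n^2e_n^2+\alpha_n\xi_n.$$
At regular indices, $\|t_n-p\|^2\le e_n^2-cD_n$. Lemma 3.4 with $b=c(1-\bar\alpha)$ therefore lets us choose $\xi_n\to0$ along those indices. Iteration yields
$$e_n^2\le\Phi(0,n)^2e_0^2+\sum_{j<n}\alpha_j\xi_j\Phi(j+1,n)^2.$$

The first term tends to zero by (3.8), and the regular part of the sum tends to zero by Lemma 2.2. By the hypothesis and Lemma 3.3, the number of exceptional $j$ with $\tau_{j+1}$ in any given unit interval is uniformly bounded. Hence the sum of $\Phi(j+1,n)^2$ over exceptional $j<n$ is bounded uniformly in $n$. Since $\alpha_j\xi_j\to0$ and $\Phi(j+1,n)\to0$ for each fixed $j$, the exceptional part also tends to zero. ∎

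For the converse, take $C=H$ and $f(x,z)=\langle F(x),z-x\rangle$. An $L$-Lipschitz operator $F$ gives (A2) and (A4), and in finite dimension also (A3). In this case
$$y_n=u_n-\zeta_nF(u_n),\qquad t_n=u_n-\zeta_nF(y_n),\qquad\zeta_n\Delta_n=\|t_n-y_n\|^2,$$
so that
$$\rho_n=\tfrac\mu2(1+q_n^{-2}),\qquad q_n=\frac{\|t_n-y_n\|}{\|u_n-y_n\|}.\tag{3.9}$$
Rescaling $F$ allows us to take $\zeta_0=1$.

**Theorem 3.6.** *For each $\varepsilon\in(0,1)$ there is $s_0$, depending only on $\varepsilon,\mu,\bar\alpha$, with the following property. Let $s\ge s_0$, and prescribe any infinite sequence of reset times such that*
$$T_k\le(1-\varepsilon)K\ln^2s\quad\text{for all }k.$$
*Then there is a pseudomonotone $s$-Lipschitz operator $F:\mathbb R^2\to\mathbb R^2$ with exactly one zero for which Algorithm 1, with $C=\mathbb R^2$, $u_0=0$ and $\zeta_0=1$, satisfies $\|u_n\|\to\infty$.*

*Proof.* We construct the trajectory first and the operator afterwards. In each epoch the iterate is thrown outward and then waits, moved essentially by the anchor alone. A slow rotation keeps the different stages apart. All asymptotic notation refers to $s\to\infty$ and is uniform in $n$ and in the schedule.

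*Step 1: the trajectory.* Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\theta=\ell^{-5},\quad\omega=e^{i\theta},\quad\sigma=s\ell^{-6},\quad\eta=\frac{\sqrt\mu}4,\quad r=\begin{cases}\mu/2,&\mu\le\frac12,\\ \mu(1+1/\ell)^{-2},&\mu>\frac12.\end{cases}$$
Let $m=O(\ell)$ be the number of integers $j\ge0$ with $\sigma r^j\ge\ell^2$. For $n=n_k+j<n_{k+1}$, define $a_n,b_n$ as follows.

- If $j<m$ (a *growth step*), put $a_n=\sigma r^j$. Put $b_n=a_n$ if $\mu\le\frac12$, and $b_n=1/\ell$ otherwise.
- If $j\ge m$ (a *waiting step*), put $b_n=\ell^{-1}(1+\eta)^{-(n_{k+1}-1-n)}$ and $a_n=b_n/(1+\eta)$.

Set $u_0=0$, $y_0=-a_0/2$, and
$$y_n=(1-a_n\omega)u_n\quad(n\ge1),\qquad t_n=u_n-b_n\omega y_n,\qquad u_{n+1}=(1-\alpha_n)t_n.$$
Define $\zeta_n$ by (3.9) and Step 4 of the algorithm. Here $q_0=|1+b_0\omega|$, and $q_n=|1-b_n/a_n+b_n\omega|$ for $n\ge1$.

At a growth step $\rho_n\ge r$. This is immediate for $\mu\le\frac12$, and follows from $q_n\le1+1/\ell$ otherwise. At a waiting step $q_n\le\eta+1/\ell\le\sqrt\mu/2$, so $\rho_n\ge1$. Consequently
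$$\zeta_{n_k+j}\ge r^{\min\{j,m\}}\ge1/\sigma,$$
and $\zeta_n$ is constant over the waiting steps of an epoch. The numbers
$$\lambda(u_n):=a_n/\zeta_n,\qquad\lambda(y_n):=b_n/\zeta_n\tag{3.10}$$
therefore lie in $(0,\sigma]$. Step 3 below shows that the points $u_n,y_n$ are all distinct.

*Step 2: growth of the radii.* At a growth step with $n\ge1$,
$$y_n=-a_n\omega\Big[1-\frac{\bar\omega}{a_n}\Big]u_n,\qquad t_n=a_nb_n\omega^2\Big[1-\frac{\bar\omega}{a_n}+\frac{\bar\omega^2}{a_nb_n}\Big]u_n.\tag{3.11}$$
Since $a_n\ge\ell^2$ and $a_nb_n\ge\ell$, both brackets have modulus $1+o(1)$ and argument $o(\theta)$. For $n=0$, the same formulas hold with brackets equal to $1$ and with $u_0$ replaced by $\bar\omega/2$. With this convention, $|y_n|$ and $|u_{n+1}|$ are at least $4|u_n|$ at every growth step.

At a waiting step,
$$\ln|y_n/u_n|=-(1+o(1))a_n,\qquad\ln|t_n/u_n|=-(1+o(1))b_n,\tag{3.12}$$
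and both quotients have argument $O(b_n\theta)$. The sum of $b_n$ over the waiting steps of an epoch is $O(1/\ell)$.

Put $R_0=1/2$ and $R_k=|u_{n_k}|$ for $k\ge1$. We claim that $R_{k+1}\ge4R_k$. This is clear if epoch $k$ has no waiting step. Otherwise it contains all $m$ growth steps. Since
$$\sum_{j<m}\ln(\sigma r^j)=\frac{\ell^2}{2\ln(1/r)}+O(\ell\ln\ell),$$
the sum of $\ln(a_nb_n)$ over these steps is $K\ell^2+O(\ell\ln\ell)$ for both ranges of $\mu$. Hence
$$\ln(R_{k+1}/R_k)\ge K\ell^2-O(\ell\ln\ell)-T_k\ge\ln4,$$
which proves the claim.

Moduli decrease during waiting, by (3.12). Thus all points $u_n,y_n$ of epoch $k$, except $u_0$, have modulus between $\max\{2,R_k\}$ and $e^{O(\ell^2)}R_k$. In particular, $|u_n|\to\infty$.

*Step 3: separation.* Let $d$ be the length metric on $\mathbb C$ with line element $|dz|/\max\{1,|z|\}$. For $|x|,|x'|\ge2$,
$$d(0,x)\ge1,\qquad d(x,x')\ge\big|\ln|x/x'|\big|,\qquad d(x,x')\ge\min\{1,\angle(x,x')\}.$$
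The last bound holds because a path from $x$ to $x'$ that meets the unit disc has length at least $2\ln2$.

Divide the list $y_0,u_1,y_1,u_2,\dots$ into blocks. For each epoch with waiting steps, the chain
$$u_{n_k+m},\ y_{n_k+m},\ \dots,\ y_{n_{k+1}-1},\ u_{n_{k+1}}$$
is one block. Every remaining entry is a block by itself.

Lift the arguments of the entries, taken modulo $\pi$, to real numbers by using the smallest increments along the list. The lifted argument varies by $o(\theta)$ within a block. By (3.11), it increases by $(1+o(1))\theta$ from the end of one block to the start of the next.

Take entries $x,x'$ in different blocks. Each epoch meets $O(\ell)$ blocks. If the epochs of $x,x'$ are at most $\ell^3$ apart, their lifted arguments therefore differ by at least $\theta/2$ and by at most $O(\ell^4\theta)=o(1)$. If the epochs are further apart, Step 2 shows that the moduli differ by a factor of at least $e$. In both cases $d(x,x')\ge\theta/2$, so
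$$|\lambda(x)-\lambda(x')|\le(2\sigma/\theta)\,d(x,x').\tag{3.13}$$
This also holds when one of the points is $u_0$.

Within a chain, (3.12) gives
$$\ln|u_n/y_n|\ge a_n/2,\qquad\ln|y_n/u_{n+1}|\ge\eta a_n/2.$$
Moreover, $0\le\lambda(y_n)-\lambda(u_n)\le\sigma a_n$, and $\lambda(u_{n+1})=\lambda(y_n)$ except at the last link. At that link $a_n=1/((1+\eta)\ell)$, and $\lambda$ changes by at most $\sigma$. Summing over links gives
$$|\lambda(x)-\lambda(x')|\le O(\sigma\ell)\big|\ln|x/x'|\big|$$
within a chain. Thus (3.13) holds on the whole set $P=\{u_n,y_n:n\ge0\}$.

*Step 4: the operator.* Extend $\lambda$ by McShane's formula [12]:
$$\lambda(x)=\min\Big\{\sigma,\ \inf_{x'\in P}\big[\lambda(x')+(2\sigma/\theta)d(x,x')\big]\Big\}.$$
The extension satisfies (3.13) everywhere. It is positive because bounded sets contain only finitely many points of $P$. Put
$$G(x)=\omega x+\tfrac12\max\{0,1-|x|\},\qquad F=\lambda G.$$

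The map $G$ is $\frac32$-Lipschitz and strongly monotone with modulus $\cos\theta-\frac12$, so it has exactly one zero. Since $\lambda>0$, the operator $F$ is pseudomonotone and has the same zero. Since $|G(x)|\le\max\{1,|x|\}$, the Lipschitz constant of $F$ is at most $\frac32\sigma+2\sigma/\theta\le s$.

Finally, $G(0)=\frac12$ and $G(x)=\omega x$ on $P\setminus\{0\}$. By (3.10) and induction, Algorithm 1 generates the trajectory of Step 1. ∎

Let $T_*(s)$ be the infimum of all $T>0$ with the following property: on every problem satisfying (A1)–(A4) with $\zeta_0L\le s$, every run with all $T_k\ge T$ converges strongly to $P_Su_0$.

**Corollary 3.7.** *For every $\mu\in(0,1)$ and all weights as in Section 2,*
$$\lim_{s\to\infty}\frac{T_*(s)}{\ln^2s}=\frac1{\min\{\ln(2/\mu),\,2\ln(1/\mu)\}}.$$

*Proof.* Theorem 3.5 gives $T_*(s)\le\Lambda(s)$. For the lower bound, fix $\varepsilon\in(0,\frac12)$ and reset as soon as the mass of the current epoch reaches $T=(1-2\varepsilon)K\ell^2$. For large $s$,
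$$T\le T_k\le T-\ln(1-\bar\alpha)\le(1-\varepsilon)K\ell^2,$$
so Theorem 3.6 applies. ∎

### 3.2. Monotone bifunctions

In Theorem 3.6, a long, almost motionless wait ends in a large residual. Monotonicity excludes this behavior. We prove this by comparison with the exact proximal point method, followed by a tail-sum argument in the spirit of Shamir and Zhang [14].

**Lemma 3.8.** *Let $f$ be monotone. There are numbers $\varepsilon_M\to0$, depending only on $s$ and $\mu$, with the following property. If $N\ge M\ge1$ and $[N-M,N]$ contains at most $2J$ exceptional indices, then*
$$D_N\le\varepsilon_M\sum_{n=N-M}^ND_n+M(M+1)\sum_{n=N-M}^N\alpha_n^2\|u_0-t_n\|^2.\tag{3.14}$$

*Proof.* The constants $A,A_1\ge1$ below depend only on $s$ and $\mu$. Put $h=\max_{N-M\le n\le N}\alpha_n\|u_0-t_n\|$. Fix $j\in[N-M,N]$, and for $n\ge j$ define
$$z_j=u_j,\qquad z_{n+1}=J_{\zeta_n}z_n,\qquad w_n=\frac{z_n-z_{n+1}}{\zeta_n},\qquad d_n=\|u_n-z_n\|.$$
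Monotonicity applied to $z_{n+1},z_{n+2}$ gives $\langle w_n-w_{n+1},w_{n+1}\rangle\ge0$. Hence $\|w_n\|$ is nonincreasing, as in [2], and $\zeta_n\|w_n\|\le W:=\zeta_0\|w_j\|$.

By monotonicity, Lemma 3.1(iii) applies to the pair $(z_{n+1},w_n)$. It gives
$$\|t_n-z_{n+1}\|^2+\|u_n-y_n-\zeta_nw_n\|^2+\|t_n-y_n\|^2\le d_n^2+2\zeta_n\Delta_n.\tag{3.15}$$
At $n=j$, this implies $\|z_{j+1}-y_j\|^2\le sD_j$. Since $\zeta_0/\zeta_j\le s/\mu$, we obtain $W^2\le AD_j$.

At a regular index, $2\zeta_n\Delta_n\le(1-c)D_n$. Using $\|a-b\|^2\ge(1-\frac c2)\|a\|^2-\frac2c\|b\|^2$ in (3.15), we get
$$\|t_n-z_{n+1}\|^2+\tfrac c2D_n\le d_n^2+AW^2.$$
At any index, $\|u_n-z_{n+1}\|\le d_n+W$. Thus (3.2) and Lemma 3.1(ii) bound $D_n$ by a constant times $d_n^2+W^2$. After enlarging $A$, (3.15) gives
$$\|t_n-z_{n+1}\|^2+\tfrac c2D_n\le A(d_n^2+W^2).$$
Finally, Step 3 of the algorithm gives
$$d_{n+1}^2\le(1+1/M)\|t_n-z_{n+1}\|^2+(1+M)h^2.$$

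It follows that $X_n=d_n^2+\frac c2\sum_{i=j}^{n-1}D_i$ satisfies $X_j=0$ and
$$X_{n+1}\le\pi_n(X_n+AW^2)+(1+M)h^2.$$
Here $\pi_n=1+1/M$ at regular indices and $\pi_n=A(1+1/M)$ at exceptional ones. The product of these factors over $[j,N]$ is at most $4A^{2J}$. Consequently
$$Q_j:=\sum_{n=j}^N(D_n+Mh^2)\le A_1(N-j+1)(D_j+Mh^2),$$
with $A_1$ independent of $M$.

This holds for every $j\in[N-M,N]$. For $j<N$, it gives
$$Q_{j+1}\le\Big(1-\frac1{A_1(N-j+1)}\Big)Q_j.$$
Hence $D_N\le Q_N\le\varepsilon_MQ_{N-M}$, where $\varepsilon_M=\prod_{i=2}^{M+1}(1-\frac1{A_1i})\to0$. This implies (3.14). ∎

**Theorem 3.9.** *Let $f$ be monotone and satisfy (A2)–(A4). There is an integer $M$, depending only on $s$ and $\mu$, such that*
$$\liminf_k(n_{k+1}-n_k)\ge M$$
*implies $u_n\to P_Su_0$ strongly. In particular, if $n_{k+1}-n_k\to\infty$, the conclusion holds for every $\zeta_0>0$.*

*Proof.* Choose $M$ with $4Js\varepsilon_M\le c/2$, and put $\Gamma_n=e^{2\tau_n}$. There is $n_*$ such that, for all $n\ge n_*$, we have $\Gamma_{n+M}\le2\Gamma_n$ and the interval $[n,n+M]$ meets at most two epochs. Such an interval contains at most $2J$ exceptional indices.

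Let $\chi_n$ be the indicator of the exceptional indices. Since $\mu/\rho_n\le s$, (3.6) gives $\|t_n-p\|^2\le e_n^2-cD_n+s\chi_nD_n$. By (3.7),
$$\Gamma_{n+1}e_{n+1}^2\le\Gamma_ne_n^2-c\Gamma_nD_n+s\chi_n\Gamma_nD_n+\Gamma_{n+1}\alpha_n\big[\alpha_ne_0^2+2(1-\alpha_n)\langle u_0-p,t_n-p\rangle\big].$$

Sum this inequality from $n_*$, and apply (3.14) at each exceptional $N\ge n_*+M$. Each index belongs to at most $2J$ of the resulting windows. By the choice of $M$, their contribution uses at most half of $c\sum\Gamma_nD_n$. With a constant $E$ accounting for the initial terms, we obtain
$$e_n^2\le\frac E{\Gamma_n}+\sum_{i=n_*}^{n-1}\frac{\Gamma_{i+1}\alpha_i}{\Gamma_n}\,\xi_i\qquad(n>n_*),\tag{3.16}$$
where
$$\xi_i=\alpha_ie_0^2+2(1-\alpha_i)\langle u_0-p,t_i-p\rangle-\frac{c(1-\alpha_i)^2D_i}{2\alpha_i}+4JsM(M+1)\alpha_i\|u_0-t_i\|^2.$$

The weights in (3.16) sum to at most $1$, because $\Gamma_{i+1}\alpha_i\le\Gamma_{i+1}-\Gamma_i$. Since $\|t_i-p\|\le8s^2e_i$ and $\alpha_i\to0$, there is a constant $E'\ge0$ with $\xi_i\le E'+\frac12e_i^2$ for all $i$. Hence
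$$e_n^2\le E+E'+\tfrac12\max_{i<n}e_i^2,$$
and $\{u_n\}$ is bounded. Lemma 3.4 now gives $\limsup\xi_i\le0$. Lemma 2.2 and (3.16) imply $e_n\to0$. ∎

**Proposition 3.10.** *Let $C=H=\mathbb R$ and $u_0=\zeta_0=1$.*

(i) *Suppose there are infinitely many resets, all gaps $n_{k+1}-n_k$ are at most $M$, and $s\ge2(2/\mu)^M/(1-\bar\alpha)$. Then $u_n\to\infty$ for $F(x)=sx$.*

(ii) *If $s\ge60/(1-\bar\alpha)^2$, there is a nondecreasing $s$-Lipschitz function $F$ with exactly one zero for which rule (1.1) gives $u_n\to\infty$. Thus Theorem 3.2 of [13] fails for the algorithm as printed.*

*Proof.* (i) By (3.9), $s_n\ge s(\mu/2)^M$. Since $t_n=(1-s_n+s_n^2)u_n\ge s_nu_n$, we get $u_{n+1}\ge2u_n$.

(ii) Put $h_0=3/2$. Given $u_{2k}\ge1$ and $h_k\ge\frac32u_{2k}$, define
$$y_{2k}=u_{2k}-h_k\le-h_k/3,\qquad t_{2k}=u_{2k}-sy_{2k}\ge sh_k/3.$$
Then $q_{2k}\ge s/3\ge20$, so (3.9) gives $\zeta_{2k+1}:=\rho_{2k}\le3/5$. Define $u_{2k+1}$ by Step 3 of the algorithm, and put
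$$h_{k+1}=\tfrac32u_{2k+1},\qquad y_{2k+1}=t_{2k+1}=u_{2k+1}-\zeta_{2k+1}h_{k+1}\ge u_{2k+1}/10.$$
Define $u_{2k+2}$ by Step 3 again. Since $u_{2k+1}\ge(1-\bar\alpha)sh_k/3$, we have $y_{2k+1}>1$ and
$$2h_k\le\frac{1-\bar\alpha}{10}u_{2k+1}\le u_{2k+2}\le y_{2k+1}\le u_{2k+1}.\tag{3.17}$$
The recursion therefore continues, and $u_n\to\infty$.

Put $I_0=\{1\}$ and $I_{k+1}=[u_{2k+2},u_{2k+1}]$. Define $F(x)=sx$ for $x\le0$ and $F=h_k$ on $I_k$, and interpolate linearly elsewhere. By (3.17), $\max I_k=\frac23h_k\le u_{2k+2}/3$. The slope between $I_k$ and $I_{k+1}$ is thus positive and at most $2h_{k+1}/u_{2k+2}\le30/(1-\bar\alpha)\le s$.

Hence $F$ is nondecreasing and $s$-Lipschitz, and it vanishes only at $0$. At every odd index $F(u_n)=F(y_n)$, so (1.1) resets the step size to $1$. The algorithm therefore generates the sequences just defined. ∎

## 4. Applications

We first repair rule (1.1), without using knowledge of $L$.

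**Corollary 4.1.** *Assume (A1)–(A4), and let $\zeta_0>0$ be arbitrary. In epoch $k$, allow a reset at time $n+1$ only if $\Delta_n=0$ and $\tau_{n+1}-\tau_{n_k}\ge k$. Then $u_n\to P_Su_0$ strongly. If $f$ is monotone, the second condition may be replaced by $n+1-n_k\ge k$.*

*Proof.* Apply Theorems 3.5 and 3.9. ∎

Next consider the variational inequality given by $f(x,z)=\langle F(x),z-x\rangle$. Steps 1 and 2 become
$$y_n=P_C(u_n-\zeta_nF(u_n)),\qquad t_n=P_{H_n}(u_n-\zeta_nF(y_n)).$$

**Corollary 4.2.** *Let $F$ be Lipschitz on $H$, and suppose that the variational inequality has a solution. For every $\zeta_0>0$, we have $u_n\to P_Su_0$ strongly in each of the following cases:*

(i) *$F$ is pseudomonotone on $C$, (A3) holds, and $T_k\to\infty$;*

(ii) *$F$ is monotone on $C$ and $n_{k+1}-n_k\to\infty$.*

*Proof.* Part (i) follows from Theorem 3.5. For (ii), we check that Theorem 3.9 does not need (A3) here. Minty's lemma and Lemma 2.1 hold for continuous monotone $F$. In Lemma 3.4, the inequality $\liminf f(y_n,z)\ge0$ and monotonicity give $\langle F(z),z-\hat y\rangle\ge0$ for all $z\in C$. Thus $\hat y\in S$ by Minty's lemma. ∎

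If $U:H\to H$ is a strict pseudocontraction with a fixed point, then $I-U$ is monotone and Lipschitz. Part (ii) with $C=H$ therefore gives strong convergence to the fixed point of $U$ nearest to $u_0$.

## 5. Numerical illustrations

The following examples evaluate the formulas above for $\mu=0.33$ and $\alpha_n=1/(5(n+2))$, the parameters of [13, Example 5.1].

**Example 5.1.** Let $C=\mathbb R$, $F(x)=10^4x$ and $u_0=\zeta_0=1$, with a reset every five iterations. Within an epoch, $s_{n+1}=0.165(s_n+1/s_n)$ and $t_n/u_n=1-s_n+s_n^2$.

| Position in epoch | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $s_n$ | 10000 | 1650 | 272.25 | 44.92 | 7.416 |
| $t_n/u_n$ | $1.00\cdot10^8$ | $2.72\cdot10^6$ | $7.38\cdot10^4$ | $1.97\cdot10^3$ | 48.6 |

The factors $1-\alpha_n$ in an epoch have product at least $0.74$, so each epoch multiplies the iterate by more than $10^{24}$. If the resets instead occur at $n_k=k^2$, Theorem 3.9 gives $u_n\to0$.

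**Example 5.2.** For these parameters, $K\approx0.555$ and $\tau_n=\frac15\ln n+\text{const}+o(1)$. The schedules $n_k=k^2$ and $n_k=2^k$ ($k\ge1$) have gaps tending to infinity but bounded masses. They give convergence for every monotone problem satisfying (A2)–(A4). For every sufficiently large $s$, each gives divergence for some pseudomonotone problem in the plane. The schedule $n_k=k!$ has $T_k\to\infty$ and gives convergence throughout (A1)–(A4).

## 6. Conclusion

Under our hypotheses, the step size of the Halpern subgradient extragradient method can be reset infinitely often without rejecting any step. The spacing of resets must be measured in anchor mass for pseudomonotone problems, while counting iterations is enough for monotone ones. In each case, spacings tending to infinity guarantee strong convergence for all $\zeta_0L$, and bounded spacings do not.

For pseudomonotone problems, the critical spacing is asymptotic to $K\ln^2(\zeta_0L)$. We have not determined the order of the smallest admissible gap $M$ in the monotone case, nor characterized all irregular schedules.
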